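# Optimal Complexity of Parallel Block Coordinate Descent When Only the Composite Function Is Convex

Claude

*Autonomous unpublished manuscript*

[**Abstract**] We study block coordinate methods for a convex function $f=g+h$ with $K$ blocks, where $h$ is convex and separable and the smooth part $g$ need not be convex. Suppose the curvature of $g$ is bounded by a matrix of norm $L$ whose diagonal blocks have norm at most $\ell$. We prove that the optimal number of synchronous rounds on $p$ processors is

$$\Big(\frac Kp(\ell L)^{1/4}+\sqrt L\Big)\frac R{\sqrt\epsilon}$$

up to a factor $(L/\ell)^{o(1)}$, where $R$ is the initial distance to a solution. In the worst case the number of block queries grows like $K^{5/4}$, against $K$ for convex $g$ and $K^{3/2}$ for full gradient methods. The upper bound comes from a recursive Jacobi method that evaluates most of its iterates on only a few blocks. The lower bound holds for all randomized algorithms, even when $g$ is block-wise convex. We also determine, up to constants, the complexity of the upper-approximation model of Dai and Weng.

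[**Key Words**] Block Coordinate Descent; Synchronous Parallel Computation; Block-wise Convexity; Oracle Complexity

## 1 Introduction

We are interested in the problem

$$\min_{x\in\mathbb R^n} f(x)=g(x_1,\dots,x_K)+\sum_{i=1}^K h_i(x_i),\qquad x_i\in\mathbb R^{n_i}. \tag{1.1}$$

Each $h_i$ is proper, closed and convex, and may encode a constraint. The function $g$ is smooth. The sum $f$ is convex, but $g$ may be only block-wise convex, or not convex at all.

This situation arises when a regularizer convexifies a nonconvex loss. It also arises when a convex coupling has large separable curvature, as a consensus penalty does, and that curvature is moved into $h$ so that the block subproblems treat it exactly.

### 1.1 Related Work

For convex $g$, accelerated randomized coordinate descent needs $O(K\sqrt\ell R/\sqrt\epsilon)$ block queries, apart from a term involving the initial gap [12, 6]. Minibatch versions are analyzed under a smoothness matrix in [8]. These analyses use the convexity of $g$ itself. Analyses that allow nonconvex $g$, such as [13, 18], do not give accelerated rates.

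Dai and Weng [5] state Problem (1.1) with $g$ block-wise convex and $f$ convex. They give an $O(1/k)$ rate for a regularized Jacobi method, PSUM, and for a randomized variant. Their descent and cost-to-go estimates still use convexity of $g$ across blocks.

When only $f$ is convex, the best general bound known to us is $O(K\sqrt LR/\sqrt\epsilon)$ queries. It follows from accelerated proximal point methods [11, 10] with full gradients. Moving a quadratic from $h$ to $g$ can restore convexity, but it can also raise the block constants to order $L$.

The closest earlier results concern convex sums of $K$ nonconvex functions, where the optimal dependence on $K$ is $K^{3/4}$ [7, 1, 19, 17]. Each query there returns a full vector, which estimates the gradient of a sum. In Problem (1.1) a query returns one block and $g$ has no sum structure.

### 1.2 Motivation

Block methods are useful because $\ell$ can be $K$ times smaller than $L$. We ask how much of this advantage survives in the setting of [5], and how many processors can share the work.

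The difficulty is a cancellation. Negative curvature of $g$ can offset the curvature of $h$ along a direction that involves every block. Then $f$ is flat in that direction, yet stiff in every direction that involves few blocks.

### 1.3 Contributions

1. We give a method that attains the bound in the abstract (Theorem 3.1). It uses $(L/\ell)^{1/4-o(1)}$ times fewer queries than the full gradient method.

2. We prove a matching lower bound for every $p$ (Theorem 3.2). It makes no span assumption and places no restriction on the query points. Thus losing convexity of $g$ replaces $\ell$ by the geometric mean $\sqrt{\ell L}$.

3. Under the upper-approximation assumption of [5], with constant $G$, the optimal number of rounds for $p\le K$ is $\Theta(K^{5/4}p^{-1}\sqrt GR/\sqrt\epsilon)$. An accelerated PSUM attains it, so no random or Gauss–Seidel rule is better in the worst case (Corollary 4.1).

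### 1.4 Outline

Section 2 gives the assumptions and algorithms. Section 3 proves the two bounds. Section 4 applies them to the setting of [5], and Section 5 discusses what remains open.

## 2 The LOCATE and Accelerated Jacobi Algorithms

### 2.1 Preliminaries

Let $U_i$ embed the $i$th block in $\mathbb R^n$. For a random vector, write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$.

A *query* names a block $i$. It returns either $g(x)$ and $\nabla_i g(x)$ at a chosen point, or $\operatorname{prox}_{h_i/\lambda}(z)$ for chosen $z$ and $\lambda>0$. A *round* consists of at most $p$ queries, chosen from the answers of earlier rounds. Other arithmetic is not counted.

Define the proximal point and the Jacobi step by

$$P_\lambda(c)=\operatorname*{argmin}_x\ f(x)+\frac\lambda2\|x-c\|^2,\qquad T_\lambda(c,v)=\operatorname{prox}_{h/\lambda}\big(c-\nabla g(v)/\lambda\big).$$

We use three standard facts.

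* **(P1)** The maps $P_\lambda$ and $I-P_\lambda$ are nonexpansive.
* **(P2)** If $P=P_\lambda(c)$, then $P=T_\lambda(c,P)$, and $P=P_{t\lambda}\big((c+(t-1)P)/t\big)$ for $t\ge1$.
* **(P3)** $\|T_\lambda(c,v)-T_\lambda(c',v')\|\le\|c-c'\|+\|\nabla g(v)-\nabla g(v')\|/\lambda$.

A vector is *explicit* if it is stored. It is *implicit* if we store only a straight-line program for it. Such a program starts from explicit vectors and uses linear combinations and steps $T_\lambda(\cdot,v)$ with $v$ explicit. Its *length* is the number of these steps. Since $h$ is separable, one block of an implicit vector of length $r$ can be computed with $2r$ queries.

### 2.2 Main Assumptions

**Assumption A.** The function $f$ is convex and has a minimizer $x^*$. The starting point $x^0\in\operatorname{dom}h$ satisfies $\|x^0-x^*\|\le R$.

**Assumption B.** There is a positive semidefinite matrix $M$ with $\|M\|\le L$ and $\|U_i^TMU_i\|\le\ell$ for all $i$, such that

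$$|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le\tfrac12\|y-x\|_M^2\qquad\text{for all }x,y.$$

This is the two-sided form of the assumption in [8]. Algorithms know $\ell$ and $L$, but not $M$. We may take $1\le\kappa:=L/\ell\le K$.

A two-sided quadratic bound implies a Lipschitz gradient in the corresponding norm. Applying this to $M+tI$ and letting $t\downarrow0$ gives

$$\|\nabla g(x)-\nabla g(y)\|\le\sqrt L\,\|x-y\|_M\le L\|x-y\|. \tag{2.1}$$

### 2.3 The LOCATE Algorithm

Put $\lambda_0=\sqrt{\ell L}$. Let $q$ be the least positive integer such that

$$12\,(41q)^{\lceil J/q\rceil}\le2^q,\qquad\text{where }J=\lceil\log_2(L/\lambda_0)\rceil+2q. \tag{2.2}$$

For large $\kappa$ we have $q=O(\sqrt{\log\kappa\,\log\log\kappa})$. Set

$$Q=2^q=\kappa^{o(1)},\qquad\theta=Q^{-1/2},\qquad\delta=Q^{-2},\qquad S=\lceil12\sqrt Q\ln Q\rceil.$$

At level $m$ we use $\lambda=2^m\lambda_0$ and $s_m=\lceil K\delta^{-4}4^{-m}\rceil$. Given an implicit vector $\Delta$, draw fresh independent uniform indices $i_1,\dots,i_{s_m}$ and form the explicit vector

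$$\mathrm{Sk}_m(\Delta)=\frac K{s_m}\sum_{j=1}^{s_m}U_{i_j}\Delta_{i_j}.$$

LOCATE receives an implicit center $c$ and an explicit proxy $\hat c$. It returns an explicit $v$ for which $T_\lambda(c,v)$ is close to $P_\lambda(c)$. It rests on three observations:

1. A sparse proxy can be close to a dense vector in the seminorm $\|\cdot\|_M$, and this is all that $\nabla g$ sees.
2. A proximal problem can be solved through about $\sqrt Q$ problems with $Q$ times stronger regularization.
3. The answer can be summarized by one vector $v$, so the programs built inside a call can be discarded when it returns.

**Algorithm 1** LOCATE$(m,c,\hat c)$, with $\lambda=2^m\lambda_0$

1. If $m\ge J$, return $\hat c$.
2. Set $x^0=w^0=c$.
3. For $k=0,\dots,S-1$:
   * $c^k\leftarrow(c+(Q-1)w^k)/Q$
   * $v^k\leftarrow\mathrm{LOCATE}\big(m+q,\ c^k,\ \hat c+\mathrm{Sk}_m(c^k-c)\big)$
   * $x^{k+1}\leftarrow T_{Q\lambda}(c^k,v^k)$
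   * $w^{k+1}\leftarrow x^{k+1}+\frac{1-\theta}{1+\theta}(x^{k+1}-x^k)$
4. Set $c'=(c+x^S)/2$.
5. Return $\mathrm{LOCATE}\big(m+1,\ c',\ \hat c+\mathrm{Sk}_m(c'-c)\big)$.

The vectors $c^k,x^k,w^k,c'$ are implicit. Queries occur only in the sketches, whose sampled blocks are evaluated in parallel. Sampling a displacement from a reference point appears in [4]. Steps 4 and 5 adapt the recursive regularization of [2].

### 2.4 The Accelerated Jacobi Algorithm

The outer loop is the scheme of Monteiro and Svaiter [11]. All its vectors are explicit.

**Algorithm 2** Accelerated Jacobi method for Problem (1.1)

Set $z^0=x^0$ and $t_0=1$. For $k=0,1,\dots$:

1. Set $y=(1-1/t_k)x^k+z^k/t_k$ and $a=y$.
2. With $h$ replaced by $h+\frac{\lambda_0}2\|\cdot-y\|^2$, repeat $\lceil2\ln(3\kappa)\rceil$ times the update $a\leftarrow T_{\lambda_0}(a,\mathrm{LOCATE}(0,a,a))$.
3. With the original $h$, set $x^{k+1}=T_{\lambda_0}(y,a)$.
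4. Set $u=\nabla g(x^{k+1})-\nabla g(a)+\lambda_0(y-x^{k+1})$.
5. Set $z^{k+1}=z^k-t_ku/\lambda_0$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$.

## 3 Convergence Analysis and Lower Bound

### 3.1 Convergence Analysis for the Accelerated Jacobi Algorithm

**Proposition 3.1.** Suppose Assumption B holds. Then, at level $m$,

$$L\,\mathbb E\|\mathrm{Sk}_m(\Delta)-\Delta\|_M^2\le\delta^4\lambda^2\|\Delta\|^2 .$$

*Proof.* The sketch averages $s_m$ independent copies of $KU_i\Delta_i$. Each has mean $\Delta$, and its second moment in $\|\cdot\|_M$ is at most $K\ell\|\Delta\|^2$. Finally, $K\ell L/s_m\le\delta^4\lambda^2$. □

**Proposition 3.2.** A call $\mathrm{LOCATE}(0,a,a)$ with explicit $a$ takes at most $Q^{O(1)}(K/p+\kappa^{1/4})$ rounds.

*Proof.* Each nested call raises the level and adds at most $S$ to the length of the center. So every implicit vector has length at most $JS$, and a sketch at level $m$ takes at most $2JS\lceil s_m/p\rceil$ rounds.

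Let $n_m$ count the calls at level $m<J$, with $n_m=0$ for $m<0$. Then $n_0=1$ and $n_m=n_{m-1}+Sn_{m-q}$. Hence $n_m\le(1+qS)n_{m-q}$ for $m\ge q$. Using $1+qS\le10q^2\sqrt Q$ and (2.2), we get

$$n_m\le(10q^2)^{J/q}\,2^{m/2}\le Q^2\,2^{m/2}. \tag{3.1}$$

Each call makes $S+1$ sketches, and (2.2) implies $J\le q^2$. The total number of rounds is therefore at most $Q^{O(1)}\sum_{m<J}2^{m/2}(1+4^{-m}K/p)$. The claim follows from $2^{J/2}\le2Q\kappa^{1/4}$. □

Define $A_m=1$ for $m\ge J$ and $A_m=A_{m+1}+40A_{m+q}$ for $m<J$. This sequence is nonincreasing, and $A_m\le(1+40q)A_{m+q}$. Thus (2.2) gives

$$A_m\delta\le\theta^2/12. \tag{3.2}$$

**Lemma 3.1 (Error Propagation).** Suppose Assumptions A and B hold. Fix the inputs of LOCATE and put

$$P=P_\lambda(c),\qquad d=\|c-P\|,\qquad e=\sqrt L\|\hat c-c\|_M,\qquad b=\delta d+e/\lambda .$$

Then its output satisfies $\|T_\lambda(c,v)-P\|_{\mathbb E}\le A_mb$.

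*Proof.* We use downward induction on $m$. If $m\ge J$, then $\lambda\ge L/\delta$. By (P2), (P3) and (2.1), the error is at most $(e+Ld)/\lambda\le b$. Now let $m<J$.

*The loop.* Put $\alpha=(Q-1)\lambda$ and $\mu=\alpha/Q$. The Moreau envelope

$$\Phi(w)=\min_x\ f(x)+\frac\lambda2\|x-c\|^2+\frac\alpha2\|x-w\|^2$$

is $\alpha$-smooth and $\mu$-strongly convex, with minimizer $P$. Its gradient step is $w^k-\nabla\Phi(w^k)/\alpha=P_{Q\lambda}(c^k)$. So the loop is Nesterov's method on $\Phi$, with errors $\xi^k=x^{k+1}-P_{Q\lambda}(c^k)$.

Let $z^0=c$ and $z^{k+1}=x^k+(x^{k+1}-x^k)/\theta$, so that $w^k=(x^k+\theta z^k)/(1+\theta)$. Define

$$W_k^2=\frac2\mu\big(\Phi(x^k)-\Phi(P)\big)+\|z^k-P\|^2.$$

Both $x^k$ and $w^k$ lie within $W_k$ of $P$, and $W_0\le\sqrt{2Q}\,d$.

By the standard one-step estimate for Nesterov's method [14], an exact step from any pair $(x^k,z^k)$ multiplies $W_k^2$ by at most $1-\theta$. The function $\sqrt{2(\Phi-\Phi(P))/\mu}$ is $1/\theta$-Lipschitz, because $\|\nabla\Phi\|^2\le2\alpha(\Phi-\Phi(P))$. The error moves $z^{k+1}$ by $\xi^k/\theta$. Therefore

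$$W_{k+1}\le(1-\theta/2)W_k+\sqrt2\,\|\xi^k\|/\theta. \tag{3.3}$$

By (P1) and (P2), $\|c^k-P_{Q\lambda}(c^k)\|\le d/Q+W_k$. Also $\|c^k-c\|\le d+W_k$. We apply the induction hypothesis conditionally on the inputs of the inner call, and then use Proposition 3.1 and Minkowski's inequality:

$$\begin{aligned}\|\xi^k\|_{\mathbb E}&\le A_{m+q}\Big[\delta\Big(\frac dQ+\|W_k\|_{\mathbb E}\Big)+\frac{e+\delta^2\lambda(d+\|W_k\|_{\mathbb E})}{Q\lambda}\Big]\\&\le2A_{m+q}\big(\delta\|W_k\|_{\mathbb E}+\theta^2b\big).\end{aligned}$$

Together with (3.2) and (3.3), this gives

$$\|W_{k+1}\|_{\mathbb E}\le(1-\theta/4)\|W_k\|_{\mathbb E}+2\sqrt2\,\theta A_{m+q}b.$$

By the choice of $S$,

$$w:=\|x^S-P\|_{\mathbb E}\le\delta d+8\sqrt2A_{m+q}b\le13A_{m+q}b. \tag{3.4}$$

*The last call.* Put $P'=P_{2\lambda}(c')$ and $z'=T_{2\lambda}(c',v)$. By (P1) and (P2), $\|P'-P\|\le\|x^S-P\|/2$. Moreover, $\|c'-P'\|$ and $\|c'-c\|$ are both at most $(d+\|x^S-P\|)/2$. The induction hypothesis and (3.2) give

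$$2\|z'-P'\|_{\mathbb E}\le A_{m+1}\big[b+\delta w+\delta^2(d+w)/2\big]\le A_{m+1}b+b+w.$$

The optimality condition for $z'$ can be rewritten as $z'=T_\lambda(c+x^S-z',v)$. So (P3) gives $\|T_\lambda(c,v)-z'\|\le\|x^S-z'\|$, and

$$\|T_\lambda(c,v)-P\|\le2\|z'-P\|+\|x^S-P\|\le2\|z'-P'\|+2\|x^S-P\|.$$

The error is thus at most $A_{m+1}b+b+3w$. By (3.4), this is at most $A_mb$. □

**Lemma 3.2 (Outer Acceleration, after [11]).** Suppose Assumption A holds. Run the outer loop of Algorithm 2 with any $\lambda_0>0$ and any rule that produces $x^{k+1}$ and $u\in\partial f(x^{k+1})$. Suppose that, conditionally on the past,

$$\mathbb E\|u+\lambda_0(x^{k+1}-y)\|^2\le\lambda_0^2\,\mathbb E\|x^{k+1}-y\|^2<\infty. \tag{3.5}$$

Then $\mathbb Ef(x^k)-f(x^*)\le2\lambda_0R^2/(k+1)^2$ for $k\ge1$.

*Proof.* Put $t_{-1}=0$ and

$$V_k=t_{k-1}^2\big(f(x^k)-f(x^*)\big)+\frac{\lambda_0}2\|z^k-x^*\|^2.$$

Apply the subgradient inequality at $x^{k+1}$ to the points $x^k$ and $x^*$, with weights $t_k^2-t_k=t_{k-1}^2$ and $t_k$. This gives

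$$\begin{aligned}V_{k+1}-V_k&\le t_k^2\Big(\langle u,x^{k+1}-y\rangle+\frac{\|u\|^2}{2\lambda_0}\Big)\\&=\frac{t_k^2}{2\lambda_0}\Big(\|u+\lambda_0(x^{k+1}-y)\|^2-\lambda_0^2\|x^{k+1}-y\|^2\Big).\end{aligned}$$

Hence $\mathbb EV_k\le\lambda_0R^2/2$. It remains to use $t_{k-1}\ge(k+1)/2$. □

**Theorem 3.1.** Suppose Assumptions A and B hold. Then Algorithm 2 satisfies

$$\mathbb Ef(x^k)-f(x^*)\le\frac{2\sqrt{\ell L}\,R^2}{(k+1)^2},\qquad k\ge1.$$

Each iteration takes at most $\Gamma(K/p+\kappa^{1/4})$ rounds, where $\Gamma=Q^{O(1)}=\kappa^{o(1)}$. For $\epsilon\le\sqrt{\ell L}R^2$, the expected error is therefore at most $\epsilon$ after

$$O\Big(\Gamma\Big(\frac Kp(\ell L)^{1/4}+\sqrt L\Big)\frac R{\sqrt\epsilon}\Big)\quad\text{rounds.}$$

*Proof.* The cost of an iteration follows from Proposition 3.2.

Fix $y$, and put $P=P_{\lambda_0}(y)$ and $d=\|y-P\|$. The modified objective in step 2 is $\lambda_0$-strongly convex with minimizer $P$. Its exact proximal step from $a$ has length at most $\|a-P\|$ and ends within $\|a-P\|/2$ of $P$. By Lemma 3.1 with $e=0$, each repetition multiplies $\|a-P\|_{\mathbb E}$ by at most $1/2+1/12<3/5$. So step 2 ends with $\|a-P\|_{\mathbb E}\le d/(3\kappa)$.

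By (P2) and (P3), $\|x^{k+1}-P\|\le\sqrt\kappa\|a-P\|$. It follows that

$$\|x^{k+1}-y\|_{\mathbb E}\ge\frac{2d}3,\qquad\|\nabla g(x^{k+1})-\nabla g(a)\|_{\mathbb E}\le\frac{L(1+\sqrt\kappa)d}{3\kappa}\le\frac{2\lambda_0d}3 .$$

This proves (3.5). Finally, $u\in\nabla g(x^{k+1})+\partial h(x^{k+1})$. Thus $u$ is a Fréchet subgradient of the convex function $f$, and hence a subgradient. Lemma 3.2 applies. □

### 3.2 Lower Bound for All Randomized Algorithms

We construct a chain of $N$ links. The directions of a link stay hidden until half of the blocks have learned those of the preceding link. Hiding them requires concavity in $g$. We offset this concavity with Jensen gaps, which vanish when all blocks agree and are curved when the blocks disagree.

Hiding random directions in flat regions follows [15, 3, 16]. The next proposition is a quantitative relative of the convexity of $\Phi$-entropies [9]. In this subsection, a bar and $\operatorname{Var}$ denote the mean and variance over $i=1,\dots,K$.

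**Proposition 3.3.** Let $D(r)=\overline{e^{-r}}-e^{-\bar r}\ge0$ for $r\in[-1,\infty)^K$. Then

$$\nabla^2D(r)[\xi,\xi]\ge\tfrac12D(r)\,\bar\xi^{\,2}-11\operatorname{Var}\xi .$$

*Proof.* Put $w_i=e^{-r_i}$ and $w_0=e^{-\bar r}$. All these numbers are at most $e$, so

$$w_i-w_0-w_0\ln\frac{w_i}{w_0}=\int_{w_0}^{w_i}\frac{s-w_0}s\,ds\ge\frac{(w_i-w_0)^2}{2e}.$$

Averaging gives $\operatorname{Var}w\le2eD$. The second derivative equals $\overline{w\xi^2}-w_0\bar\xi^2$, which is at least

$$D\bar\xi^2-2|\bar\xi|\sqrt{2eD\operatorname{Var}\xi}\ \ge\ \tfrac12D\bar\xi^2-4e\operatorname{Var}\xi.\qquad\square$$

Fix smooth functions with the following properties.

* $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$.
* $\gamma:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$.
* $\psi$ is supported in $[-1,1]$, satisfies $|\psi|\le1$, and has $\psi(s)=s$ for $|s|\le\frac12$.
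* $\phi$ is convex, equals $0$ on $(-\infty,25]$, and has slope $1$ on $[26,\infty)$.

Put $\omega=\sqrt\kappa$ and let $0<\eta\le1/(4\omega)$. Consider variables $\sigma_{i,t}$ for $1\le t\le N$, with the constant $\sigma_{i,0}=30N$, on the polytope

$$\Sigma=\{-\eta\le\sigma_{i,t}\le30N,\quad\sigma_{i,t}\le\sigma_{i,t-1}+1\ \text{ for all }i,t\}.$$

Write $\bar\chi_t$ for the mean of $\chi(\sigma_{i,t})$. Define

$$\Theta_t=\gamma(\bar\chi_{t-1})\,\psi(\omega\bar\sigma_t),\qquad Z_t=\omega\,\phi\big(\bar\sigma_{t-1}-\bar\sigma_t+\Theta_t/\omega\big),$$

$$B_1(b)=\omega e^b+e^{-\omega b}-\omega-1,\qquad B_2(b)=(\omega+2)(e^{-b}-1+b),$$

and $\Psi(a,b)=e^{-a}B_1(b)+B_2(b)$. Note that $\Psi(a,0)=\partial_b\Psi(a,0)=0$. Finally, let

$$F(\sigma)=\sum_{t=1}^N\Big[\frac\Lambda2\operatorname{Var}\sigma_t+C_0\Big(\overline{\Psi(\sigma_{t-1},\sigma_t)}-\Psi(\bar\sigma_{t-1},\bar\sigma_t)\Big)+Z_t\Big].$$

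**Lemma 3.3 (Convexity of the Chain).** There is an absolute constant $C_0$ such that $F$ is convex on $\Sigma$ whenever $\Lambda/\omega^2$ exceeds an absolute constant. Moreover, $F=0$ at $\sigma\equiv30N$, and $F(\sigma)\ge2\omega N$ whenever $\bar\sigma_N\le1$.

*Proof.* Up to an affine function, $\sum_t\Psi(\sigma_{t-1},\sigma_t)$ equals

$$\sum_{t=1}^N\Big[\omega e^{-(\sigma_{t-1}-\sigma_t)}+e^{-(\sigma_{t-1}+\omega\sigma_t)}+e^{-\sigma_t}\Big]+(\omega+1)e^{-\sigma_N}.$$

So the terms of $F$ involving $\Psi$ form a positive combination of gaps $D$. Their arguments are at least $-1$ on $\Sigma$. By Proposition 3.3, their second derivative in a direction $\xi$ is at least

$$\frac{C_0}2\sum_{t\ge2}\Big[D(\sigma_{t-1}+\omega\sigma_t)(\bar\xi_{t-1}+\omega\bar\xi_t)^2+D(\sigma_{t-1})\bar\xi_{t-1}^2\Big]-O(C_0\omega^2)\sum_t\operatorname{Var}\xi_t. \tag{3.6}$$

Since $\phi$ is convex, the second derivative of $Z_t$ is at least $\phi'\cdot\nabla^2\Theta_t[\xi,\xi]$. For an absolute constant $C_1$, this product is at least

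$$-C_1\big(\bar\xi_{t-1}^2+\omega^2\bar\xi_t^2+\operatorname{Var}\xi_{t-1}\big). \tag{3.7}$$

The product vanishes unless $t\ge2$ and

$$\bar\chi_{t-1}\ge\tfrac14,\qquad|\omega\bar\sigma_t|\le1,\qquad\bar\sigma_{t-1}\ge23 .$$

Suppose these conditions hold. At least a quarter of the blocks have $\sigma_{i,t-1}\le1$. The numbers $\omega\sigma_{i,t}+1$ are nonnegative with mean at most $2$, so at most an eighth of them exceed $16$. Hence at least an eighth of the blocks have $\sigma_{i,t-1}+\omega\sigma_{i,t}\le16$. Consequently

$$D(\sigma_{t-1}+\omega\sigma_t)\ge\frac{e^{-16}}8-e^{-22}\ge e^{-19},\qquad D(\sigma_{t-1})\ge\frac{e^{-1}}4-e^{-23}\ge e^{-19}.$$

We have $a^2+b^2\le3((a+b)^2+a^2)$. So with $C_0=6e^{19}C_1$, the bracket in (3.6) absorbs the mean terms of (3.7). The term $\frac\Lambda2\sum_t\operatorname{Var}\sigma_t$ absorbs all the variances. This proves convexity.

The value at $\sigma\equiv30N$ is immediate. The variances and gaps are nonnegative, and $\phi(s)\ge s-26$. Thus $F\ge\omega(30N-\bar\sigma_N-27N)$, which gives the last claim. □

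We now split $F$ into a smooth part and a separable part. Let each block be $x_i=(x_{i,1},\dots,x_{i,N})\in(\mathbb R^d)^N$. Choose unit vectors $e_{i,t}\in\mathbb R^d$ and put $\sigma_{i,t}=\langle e_{i,t},x_{i,t}\rangle$. Write $b^+=\max(b-\eta,0)$ and $\zeta(a)=1-\chi(a+2)$. Define

$$Y(a,b)=C_0\zeta(a)\zeta(a-b)e^{-a}B_1(b^+)+\chi\Big(\frac b{60N}\Big)\Big[C_0B_2(b^+)+\frac\Lambda2(b^+)^2\Big],$$

$$g_0(x)=K\sum_t\big[Z_t-Y(\bar\sigma_{t-1},\bar\sigma_t)\big],\qquad g(x)=\chi\big(\|x\|/\rho\big)g_0(x)+\frac\beta2\|x\|^2.$$

Let $X_i$ be the set where all $\|x_{i,t}\|\le30N$ and block $i$ satisfies the constraints of $\Sigma$. Put $\mu=1/(900N^2)$. Set $h_i=+\infty$ outside $X_i$, and on $X_i$ set

$$h_i(x_i)=\Big(\Lambda+\frac{\mu-\beta}2\Big)\|x_i\|^2+\sum_t\Big[C_0\Psi(\sigma_{i,t-1},\sigma_{i,t}^+)-\frac\Lambda2(\sigma_{i,t}^+)^2\Big].$$

**Lemma 3.4 (Admissibility).** There are absolute constants $C,K_0$ with the following property. For $K\ge K_0$, one can choose $\Lambda,\beta,\eta,\rho$, independently of $d$ and the vectors $e_{i,t}$, so that:

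* (a) $g$ is block-wise convex and satisfies Assumption B with constants $C$ and $C\omega^2$ in place of $\ell$ and $L$.
* (b) $\nabla_ig$ is $C\omega^2/\sqrt K$-Lipschitz in the blocks other than $i$.
* (c) Each $h_i$ is strongly convex, and $f=g+h$ is convex.
* (d) $\|x^*\|^2\le900KN^3$, and $f(x)-f(x^*)\ge K\omega N$ whenever $\bar\sigma_N\le1$.

*Proof.* Take $\Lambda=C_2\omega^2$, where the absolute constant $C_2\ge C_0$ is fixed below. The implied constants in this proof do not depend on $C_2$.

Write $g_0=K\mathcal G(\bar\sigma,\bar\chi)$. Each summand of $\mathcal G$ involves only $\bar\sigma_{t-1},\bar\sigma_t,\bar\chi_{t-1}$, and has a Lipschitz gradient. On the support of the first term of $Y$ we have $a\ge-3/2$ and $b^+\le a+3/2$. Direct differentiation therefore gives, almost everywhere,

$$\partial^2_{\bar\sigma\bar\sigma}\mathcal G=O(\Lambda),\qquad\partial^2_{\bar\sigma\bar\chi}\mathcal G=O(\omega),\qquad\partial^2_{\bar\chi\bar\chi}\mathcal G=O(1),\qquad\partial_{\bar\chi_t}\mathcal G=O(1).$$

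Let $\Pi$ be the orthogonal projector with $x^T\Pi x=K\sum_{t\ge1}\bar\sigma_t^2$. Its diagonal blocks have norm $1/K$. The chain rule gives

$$\pm\nabla^2g_0\preceq O(1)\,(I+\Lambda\Pi).$$

The function $g_0$ is Lipschitz uniformly in $d$. So the Hessian terms that contain derivatives of $\chi(\|x\|/\rho)$ tend to zero uniformly as $\rho\to\infty$. Take $\rho$ large enough that their norm is at most $1/K$ and that this cutoff equals $1$ on $X=\prod_iX_i$. Then some $\beta=O(1+\Lambda/K)$ makes $g$ block-wise convex. Since $\omega^2\le K$, (a) follows.

The gradient $\nabla_ig_0$ depends on the other blocks only through $(\bar\sigma,\bar\chi)$, which is $O(K^{-1/2})$-Lipschitz in $x$. This gives (b).

On $X_i$ we have $\nabla^2h_i\succeq(\Lambda-\beta-O(\omega^2))I$. Fix $C_2$ and $K_0$ large enough that this is positive, that Lemma 3.3 applies, and that $C_2\ge9C_0$.

On $X$, all the cutoff factors in $Y$ and $g$ equal $1$. If every $b^+$ is replaced by $b$, then $f$ becomes

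$$KF(\sigma)+\Lambda\Big(\|x\|^2-\sum_{i,\,t\ge1}\sigma_{i,t}^2\Big)+\frac\mu2\|x\|^2, \tag{3.8}$$

which is $\mu$-strongly convex.

The replacement affects two functions, $H=C_0\Psi-\Lambda b^2/2$ and $H=-C_0\Psi-\Lambda b^2/2$. Both satisfy $H(a,0)=\partial_bH(a,0)=0$ and $\nabla^2H(a,0)\preceq0$ for $a\ge-1$. Thus $H(a,b^+)$ is continuously differentiable. Its Hessian is $\nabla^2H(a,b-\eta)$ for $b>\eta$, and is $0\succeq\nabla^2H(a,0)$ for $|b|<\eta$.

It follows that, on $[-1,30N]\times[-\eta,30N]$, the difference $H(a,b^+)-H(a,b)$ has absolute value at most $C_*\eta$ and Hessian at least $-C_*\eta I$. Here $C_*$ does not depend on $\eta$. For small $\eta$, therefore, $f$ is convex and differs from (3.8) by at most $KN/4$ on $X$. This proves (c).

The bound on $\|x^*\|$ holds throughout $X$. At $x_{i,t}=30Ne_{i,t}$, the function (3.8) equals $KN/2$. It is at least $2K\omega N$ when $\bar\sigma_N\le1$. This proves (d). □

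We also allow *extended queries*, which return the exact block update

$$\operatorname*{argmin}_z\ g(z,x_{-i})+h_i(z)+\frac\lambda2\|z-x_i\|^2,\qquad\lambda\ge0.$$

**Lemma 3.5 (Information Bound).** Let the $e_{i,t}$ be independent and uniform on the unit sphere, with $d$ sufficiently large. Suppose an algorithm makes at most $(N-1)\lfloor K/2\rfloor$ adaptive queries, extended or not. Then its output has error at least $K\omega N$ with probability at least $1/2$.

*Proof.* Divide the queries into consecutive stages of $\lfloor K/2\rfloor$. Call $e_{i,t}$ *exposed* from the first query to block $i$ in a stage at least $t$, that query included. During stage $t$, no direction of a later link is exposed, and at least half of those of link $t$ are unexposed.

Let $g^t$ and $h_i^t$ be obtained by substituting $0$ for every $\sigma_{i,s}$ with $s>t$, also in the constraints. Suppose that, at some point in stage $t$, we have $|\sigma_{i,s}|<\eta$ for all unexposed directions. Near that point:

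* $\bar\chi_t\ge1/2$ and $\Theta_{t+1}=\omega\bar\sigma_{t+1}$, so $Z_{t+1}=\omega\phi(\bar\sigma_t)$.
* $Z_s=0$ for $s>t+1$.
* $\sigma_{i,s}^+=\bar\sigma_s^+=0$ for $s>t$.
* The linear constraints of later links follow from the earlier constraints.

Hence $g=g^t$ and $h_i=h_i^t$ near the point. The statement for $h_i$ involves only block $i$. Also, $g=g^t$ near every point with $\|x\|>\rho$.

Consider an ideal run, in which stage $t$ is answered using $g^t$ and $h_i^t$. Call the run *good* if $|\langle e_{i,s},z\rangle|<\eta$ whenever $e_{i,s}$ is unexposed, $\|z\|\le\rho$, and $z$ is the $(i,s)$ component of a queried point, a returned minimizer or the output.

Fix $(i,s)$, and condition on the other directions and on the algorithm's random bits. Before exposure, each ideal answer depends on $e_{i,s}$ at most through its inner product with the $(i,s)$ component of the query point. So all these components, including those tested above, form a sequence of at most $2KN$ adaptively chosen linear measurements of $e_{i,s}$.

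By Gram–Schmidt and rotational invariance, the projection of $e_{i,s}$ on their span has expected squared norm at most $2KN/d$. By Markov's inequality and a union bound, the run fails to be good with probability at most $2(KN)^2\rho^2/(d\eta^2)$. This is at most $1/2$ for large $d$.

In a good run, every value and gradient agrees with the true one. Every returned minimizer is a local minimizer of the true subproblem. That subproblem is strongly convex, so this is the true answer. By induction, the real and ideal runs coincide.

No direction of link $N$ is ever exposed. The output is therefore infeasible or has $\bar\sigma_N<\eta$, and Lemma 3.4(d) applies. □

**Theorem 3.2.** There is an absolute constant $c>0$ with the following property. Let $K\ge K_0$, $\ell\le L\le K\ell$ and $R>0$. Consider any randomized algorithm that uses $\tau$ rounds on $p$ processors. In sufficiently large dimension there is an instance that satisfies Assumptions A and B, with $g$ block-wise convex, on which the output $\hat x$ satisfies

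$$\mathbb Ef(\hat x)-f(x^*)\ge cR^2\max\Big\{\frac{\sqrt{\ell L}}{(1+p\tau/K)^2},\ \frac L{(1+\tau)^2}\Big\}.$$

The first bound holds even with extended queries. In particular, for $\epsilon\le c\sqrt{\ell L}R^2/4$, Theorem 3.1 is optimal up to the factor $O(\Gamma)$.

*Proof.* Take $x^0=0$ and $N=1+\lceil p\tau/\lfloor K/2\rfloor\rceil$. By Lemma 3.5, some fixed choice of directions gives expected error at least

$$\frac{K\omega N}2=\frac{\omega R_0^2}{1800N^2},\qquad R_0^2=900KN^3.$$

Multiplying $f$ by $\ell/C$ gives the constants $\ell$ and $L$. Replacing $f(x)$ by $s^2f(x/s)$ with $s=R/R_0$ preserves them. This proves the first bound.

The second bound is the usual bound on depth; compare [16]. Take $N=\tau+1$ and $g_0=K\sum_t\phi(\bar\sigma_{t-1}-\bar\sigma_t)$. Let $h_i$ be the indicator of $\{\|x_{i,t}\|\le30N\text{ for all }t\}$. Form $g$ from $g_0$ as before. Now $g_0$ is convex, so $\beta$ can be arbitrarily small when $\rho$ is large. Assumption B holds with constants $O(1/K)$ and $O(1)$.

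The queries of round $t$ are chosen before any direction of link $t$ is exposed. So the argument of Lemma 3.5 applies with rounds as stages, and gives error at least $KN$ with probability at least $1/2$. Scale $f$ by a small constant times $L$, which is allowed because $L/K\le\ell$, and rescale the radius as above. □

## 4 Application

Dai and Weng [5] use functions $u_i(\cdot\,;x)$ that majorize $g(\cdot,x_{-i})$ and agree with it to first order at $x_i$. Their quantitative assumption is

$$\|\nabla u_i(z;x)-\nabla u_i(z;y)\|\le G\|x-y\|. \tag{4.1}$$

We assume these conditions on all of $\mathbb R^n$, together with Assumption A. Throughout this section, $K\ge K_0$ and $\epsilon$ is at most a small constant times $GR^2$.

### 4.1 General Upper Approximations

Here a query may also evaluate $u_i$ and its gradient, or solve the PSUM subproblem

$$\min_z\ u_i(z;y)+h_i(z)+\frac\lambda2\|z-y_i\|^2.$$

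**Corollary 4.1.** For $1\le p\le K$, the optimal number of rounds under (4.1) is

$$\Theta\Big(\frac{K^{5/4}}p\cdot\frac{\sqrt G\,R}{\sqrt\epsilon}\Big).$$

*Proof.* In Algorithm 2, take $\lambda_0=\sqrt KG$ and let $x^{k+1}$ be one PSUM step from $y$. Put

$$r_i=\nabla_ig(x^{k+1})-\nabla u_i(x_i^{k+1};y).$$

Then $u=r+\lambda_0(y-x^{k+1})$ belongs to $\partial f(x^{k+1})$. Since $\nabla_ig(x)=\nabla u_i(x_i;x)$, (4.1) gives $\|r\|\le\lambda_0\|x^{k+1}-y\|$. Lemma 3.2 now gives the upper bound.

For the lower bound, use the first instance of Theorem 3.2 with $\omega=1$ and $u_i(z;x)=g(z,x_{-i})$. PSUM subproblems are then extended queries. By Lemma 3.4(b), the instance satisfies (4.1) after multiplication by $\sqrt KG/C$. Its expected error is at least a constant times $\sqrt KGR^2/(1+p\tau/K)^2$. □

### 4.2 Linearized Upper Approximations

The logistic regression example in [5] uses a linearization plus a quadratic term. The corresponding condition also controls the dependence of $\nabla_ig$ on its own block:

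$$\|\nabla_ig(x)-\nabla_ig(y)\|\le G\|x-y\|\qquad\text{for all }i,x,y. \tag{4.2}$$

Under this condition the exponent $5/4$ can be improved.

**Corollary 4.2.** Under (4.2), $\Omega(K^{9/8}\sqrt GR/\sqrt\epsilon)$ queries are necessary, and $K^{23/20+o(1)}\sqrt GR/\sqrt\epsilon$ suffice in expectation. If Assumption B also holds with $\ell=G$ and $L=\sqrt KG$, the optimal exponent of $K$ is exactly $9/8$.

*Proof.* For $\omega^2=\sqrt K$, Lemma 3.4(a) and (b) show that the hard instance satisfies (4.2) with an absolute constant. The lower bound and the last claim then follow from Theorems 3.2 and 3.1.

Now assume only (4.2). Then $\nabla g$ is $L$-Lipschitz with $L=\sqrt KG$. Let $\xi$ have independent centered blocks, and put $\nu=\mathbb E\|\xi\|^2$. We claim that, for fixed $x$,

$$\mathbb E\|\nabla g(x+\xi)-\nabla g(x)\|^2\le5GL\nu. \tag{4.3}$$

Let $\varphi=\mathbb Eg(\cdot+\xi)-g$. Adding the blocks of $\xi$ one at a time shows that $|\varphi|\le G\nu/2$. Since $\varphi$ is $2L$-smooth, the squared bias is $\|\nabla\varphi(x)\|^2\le4GL\nu$. By symmetry of the Hessian, after mollification, $\nabla g$ is $G$-Lipschitz in each block. The Efron–Stein inequality then bounds the variance by $G^2\nu$. This proves (4.3).

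Run Algorithm 2 with $\lambda_0=K^{3/10}G$ and $\kappa=\sqrt K$, and drop all proxies. At each base call of LOCATE, return $a$ plus a fresh sparsification of $c-a$, where $a$ is the explicit top-level center. The sparsification keeps each block independently with probability $\pi=\min\{1,5GL/(\delta^4\lambda_0^2)\}$ and divides it by $\pi$.

Redefine $e=\delta^2\lambda_0\|c-a\|$. The proof of Lemma 3.1 used only two properties of $e$. First, it bounds $\|\nabla g(v)-\nabla g(c)\|_{\mathbb E}$ at a base call, which now follows from (4.3). Second, it grows by at most $\delta^2\lambda\|c'-c\|$ when the center moves to $c'$, which is the triangle inequality. So the convergence proof is unchanged.

By (3.1), an outer iteration makes $K^{1/10+o(1)}$ base calls. Each costs at most $2JS\pi K=K^{9/10+o(1)}$ queries in expectation. By Lemma 3.2, $O(K^{3/20}\sqrt GR/\sqrt\epsilon)$ outer iterations suffice. □

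## 5 Discussions and Conclusions

**Jacobi versus other update rules.** Dai and Weng regard the Jacobi rule as a price paid for synchronous parallelism. Corollary 4.1 shows that, under their general assumption, this price is only a constant in the worst case. Their regularization of order $\sqrt KG$ is also the scale that attains the optimal rate.

**The number of processors.** Under Assumption B, the speedup is linear up to about $K/\kappa^{1/4}$ processors and then stops. Both statements hold up to the factor $\kappa^{o(1)}$.

**What remains open.** We do not know whether $\Gamma$ can be removed, and its constants are too large for practical use. The bounds count queries and not arithmetic. The lower bound uses high-dimensional blocks and treats $h$ as accessible only through queries. Without a smoothness matrix, Corollary 4.2 leaves the exponent between $1.125$ and $1.15$.

**Conclusions.** Convexity of the composite function is enough for block methods to beat full gradient methods by a polynomial factor. It is not enough to recover the rate known for a convex smooth part. The effective smoothness constant is $\sqrt{\ell L}$, up to a subpolynomial factor, and assuming block-wise convexity does not improve it.
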